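\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\Enc}{\operatorname{Enc}}

\title{Limits of Learning to Optimize: Matching the Sum-Rate of\\ $T$ WMMSE Iterations Takes Exactly $2T$ Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural power control is attractive because a network with a few layers appears to deliver the sum-rate that the WMMSE algorithm reaches only after many iterations. Existing theory shows that $2T$ message-passing layers can reproduce $T$ iterations. It does not say whether a trained network, which is free to find solutions of its own, can manage with fewer.

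We prove that in the worst case it cannot save even one layer. Our model contains fully connected networks, message-passing and attention networks, and unfolded algorithms, with arbitrary nonlinearities and finite-precision messages. Suppose that a network has at most $2T-1$ aggregation layers, whose outputs total $B$ bits, where $K\le B\le K^2/(T^2\operatorname{polylog}K)$. We construct a distribution of $K$-user Rayleigh fading channels on which, with probability $0.99$, the network attains only an $\tilde O(\sqrt B/K)$ fraction of the sum-rate of $T$ WMMSE iterations. No complexity assumption is needed. The bound is sharp in both parameters: $2T$ layers attain a fraction $1-\epsilon$, and a single layer attains $\tilde\Omega(\sqrt B/K)$. For networks of arbitrary polynomial size and polylogarithmic depth, we show that a polynomial loss remains unless $\mathsf{P}\subseteq\mathsf{NC}/\mathrm{poly}$.
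\end{abstract}

\section{Introduction}
Sum-rate maximization over an interference channel is NP-hard \cite{luo}, and the iterative WMMSE algorithm \cite{shi} is the usual way to obtain a good solution. Since channels change quickly, the number of sequential steps matters. Sun {\it et al.} \cite{sun} therefore proposed to replace WMMSE by a neural network with a few layers. They judged the network by the ratio of its sum-rate to that of WMMSE, and asked how many layers and neurons such a replacement needs. The same ratio is now used to evaluate graph neural networks (GNNs) \cite{shen21,shen23} and unfolded algorithms \cite{uwmmse}.

The available guarantees all copy the algorithm step by step. The network in \cite[Theorem 2]{sun} approximates $T$ iterations with a depth quadratic in $T$. Shen {\it et al.} \cite[Proposition 2 and Theorem 2]{shen23} show that a GNN with $2T$ layers suffices. Neither result gives a saving in depth, although experiments suggest a large one: a two-layer GNN is reported to outperform thirty iterations \cite{shen23}. A lower bound for imitating the output of WMMSE would not decide the matter. A network trained on the sum-rate may ignore that output and return a different allocation that is equally good.

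Communication complexity has been used to limit the depth and width of GNNs on graph problems \cite{loukas}, and of transformers on function composition \cite{peng}. Those bounds concern prescribed tasks and do not compare a network with an optimization heuristic. Here we need channels on which {\it every} good allocation is hidden from a shallow network, and on which the unmodified WMMSE algorithm nevertheless finds one on time.

\smallskip
\noindent{\bf Contributions.}
First, we show that $T$ iterations of WMMSE evaluate any layered NOR circuit of depth $2T$, with one user per gate, in the presence of fading (Lemma~\ref{lem:sim}). Second, we determine the worst-case depth needed to compete with WMMSE. With $2T-1$ aggregation layers, a network does essentially no better than optimizing a random subset of the users and switching off the rest. With $2T$ layers it matches WMMSE (Theorems~\ref{thm:main} and \ref{thm:upper}). Third, we give a conditional lower bound for networks that are too wide for this argument (Theorem~\ref{thm:pcp}).

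Several ingredients are borrowed. Independent sets were encoded in sum-rate problems in \cite{luo}, and the simulation of circuits by local search goes back to \cite{jpy}. Halld\'orsson {\it et al.} \cite{hssw} showed that approximating independent sets within a factor $\alpha$ in a $K$-vertex graph stream takes $\tilde\Theta(K^2/\alpha^2)$ bits. Our conflict graph and our one-layer network follow their ideas. We store a pointer-chasing instance \cite{nw} in Willshaw's associative memory \cite{willshaw}, and analyze it by the density-restoring partitions of \cite{gpw}, in the manner of Mao, Yang and Zhang \cite{myz}. The new ingredients are the circuit simulation by WMMSE, which follows one pointer per half-iteration, and the coupling of the last pointer to the only good schedule.

\smallskip
\noindent{\bf Notation.}
We write $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ are absolute, except in Theorem~\ref{thm:pcp} and its proof, where they may depend on the circuit family and the language. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\ln K$.

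\section{Preliminaries}
\subsection{System Model}
There are $K$ single-antenna links, and $g_{kj}=|h_{kj}|^2>0$ is the gain from transmitter $j$ to receiver $k$. All rate weights, noise powers and power budgets equal one. For $p\in[0,1]^K$ let
\[
I_k=1+\sum_{j\ne k}g_{kj}p_j,\qquad \gamma_k=\frac{g_{kk}p_k}{I_k},\qquad R(p)=\sum_{k=1}^K\ln(1+\gamma_k).
\]
A {\it Rayleigh ensemble} is a distribution of the form $g_{kj}=\xi_{kj}\bar g_{kj}$. Here $\bar g$ is a random matrix of large-scale gains, and the $\xi_{kj}$ are unit-mean exponential variables, independent of each other and of $\bar g$.

\subsection{The WMMSE Algorithm}
We use the scalar algorithm of \cite[Fig.~2]{sun}. Substituting its receiver and weight updates into its transmitter update gives
\begin{equation}\label{eq:wmmse}
p_k^{t+1}=\min\left\{1,\ p_k^t\left(\frac{\gamma_k}{1+\gamma_k}+\frac{D_k}{a_k}\right)^{-2}\right\},
\end{equation}
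where $\gamma_k$ and the quantities
\[
a_k=\frac{g_{kk}}{I_k},\qquad b_k=\frac{g_{kk}p_k}{I_k(I_k+g_{kk}p_k)},\qquad D_k=\sum_{j\neq k}g_{jk}b_j
\]
are evaluated at $p^t$. The sequence $R(p^t)$ is nondecreasing \cite{shi}. Unless stated otherwise, $p^0=(1,\dots,1)$.

\subsection{Network Structure}
\begin{definition}
An {\it aggregation network} with $L$ layers computes
\begin{align*}
Y_t&=\bigoplus_{(k,j):\,k\ne j}\phi_{t,k,j}\big(g_{kj},g_{jk};\ \operatorname{diag}g,\ Y_1,\dots,Y_{t-1}\big),\qquad t\in[L],\\
p&=\psi(\operatorname{diag}g,\ Y_1,\dots,Y_L)\in[0,1]^K .
\end{align*}
In layer $t$, $\oplus$ is a commutative and associative operation on a finite set $\mathcal Y_t$. The maps $\phi_{t,k,j}$ and $\psi$ are arbitrary, and may use a random seed independent of the channel. The network {\it has $B$ bits} if $\sum_t\log_2|\mathcal Y_t|\le B$.
\end{definition}

All computation between aggregations is free, and every link sees all earlier aggregates. In the following examples, messages are $\beta$-bit fixed-point numbers and are accumulated exactly.
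\begin{itemize}
\item A GNN with $L$ layers, message dimension $d$ and sum, mean or max pooling has $B=O(KLd(\beta+\ln K))$. It may use user identifiers, edge states, global pooling, and attention, which is a quotient of two sums.
\item A fully connected network as in \cite{sun}, of any depth, with $N$ neurons in its first hidden layer, has $L=1$ and $B=O(N(\beta+\ln K))$. Its later layers are part of $\psi$.
\item Gradient ascent, interference pricing and WMMSE take two layers per iteration, with or without momentum or learned step sizes.
\end{itemize}
Some limit on precision is unavoidable, since one real number could encode the whole gain matrix.

\section{The Proposed Approach}
The argument has four steps: {\bf S1)} make WMMSE evaluate a circuit and schedule the users that the circuit selects; {\bf S2)} design a circuit that follows $2T$ pointers; {\bf S3)} plant a large independent set of a conflict graph at the last pointer; {\bf S4)} show that $2T-1$ layers can find this set neither from the pointers nor from the graph. The proofs are collected in the Appendix.

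\subsection{Universal Computation by WMMSE}
A {\it layered NOR circuit} has gate sets $V_0,\dots,V_{2T}$, and each wire leads from some $V_{t-1}$ to $V_t$. A gate has value $1$ if and only if none of its predecessors has value $1$. Let $X=V_{2T}$, let $S\subseteq X$ be the set of outputs of value $1$, and let $G$ be any graph on $X$.

We append a {\it clock}, which is a separate path $\theta_1\to\dots\to\theta_{2T}$ with $\theta_t$ in layer $t$. Each gate then becomes a user. The members of $X$ are {\it data users}, the gates in odd layers are {\it sensors}, and the remaining gates, including $\theta_{2T}$, are {\it jammers}. For a parameter $\Lambda$, the direct gain $\bar g_{kk}$ is $1$ for a data user, $\Lambda^{-2}$ for a sensor and $\Lambda^{-35}$ for a jammer. For $k\ne j$, set
\begin{equation}\label{eq:gains}
\bar g_{kj}=\begin{cases}
\Lambda^{45}& k\text{ is a sensor and }j\to k\text{ is a wire, or }k\in X\text{ and }j=\theta_{2T},\\
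\Lambda^{-3}& k\text{ is a sensor and }k\to j\text{ is a wire},\\
\Lambda^{3}& \{k,j\}\text{ is an edge of }G,\\
\Lambda^{-55}&\text{otherwise (a {\it background} link).}
\end{cases}
\end{equation}

\noindent{\bf Example.} Consider wires $y\to z\to y'$, where $z$ is a sensor. While $y$ transmits, the rate of $z$ is too small for WMMSE to protect, and all three users keep full power. Once $y$ is silent, the rate of $z$ far exceeds that of $y'$. The weak interference from $y'$ now matters, and WMMSE silences $y'$ in one iteration. \hfill$\blacksquare$

\smallskip
For an allocation $p$, let $\Top(p)$ be the set of data users whose power is strictly larger than that of each of their neighbors in $G$. This set is independent in $G$.

\begin{lemma}\label{lem:sim}
Let $K$ be the number of users, let $\Lambda\ge\max\{K,16\}$, and let $g_{kj}=\xi_{kj}\bar g_{kj}$ with all $\xi_{kj}\in[\Lambda^{-1},\Lambda]$.
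\begin{enumerate}
\item[(a)] If $S$ is independent in $G$ and $p^0\in[\Lambda^{-1},1]^K$, then $R(p^T)\ge\sum_{v\in S}\ln(1+\xi_{vv}/2)$.
\item[(b)] Every $p\in[0,1]^K$ satisfies $R(p)\le1+|\Top(p)|\ln(1+\Lambda)$.
\end{enumerate}
\end{lemma}

\subsection{Channel Generation}
Let $K$ exceed a sufficiently large absolute constant, and let $T\ge1$ and $s$ be integers with
\begin{equation}\label{eq:range}
16\,T\ln K\le s\le\sqrt{K/6}.
\end{equation}
Put $r=\lceil7\ln K\rceil$ and $n=4r^5$. Let $m$ be the power of two with $K/(6s)<m\le K/(3s)$. Then $2Tr\le s\le m$, so we can fix distinct elements $\alpha_1,\dots,\alpha_s$ of the field $\FF_m$.

Each of $V_1,\dots,V_{2T-1}$ is a copy of $[r]\times\FF_m$, and $X=[s]\times\FF_m$. The first coordinate of a gate is its {\it column}. A {\it line} is an affine map $\ell:\FF_m\to\FF_m$, and the gate $(i,w)$ {\it lies on} $\ell$ if $w=\ell(\alpha_i)$. There are $M=m^2$ lines. Each gate lies on $m$ of them, and two gates of one layer in different columns lie on exactly one common line. Layer $V_0$ contains a source gate. Including the clock, there are at most $3sm\le K$ gates, and we add isolated gates to $V_0$ until there are exactly $K$.

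\smallskip
\noindent{\bf The Circuit.} Let $f_1,\dots,f_{2T}$ be independent uniformly random maps from lines to lines. Fix a line $\ell_0$ and put $\ell_t=f_t(\ell_{t-1})$. Wire the source to every gate of $V_1$ that is not on $\ell_1$. For $t\ge2$, wire $y\in V_{t-1}$ to $z\in V_t$ {\it unless} some line $\ell$ has $y$ on $\ell$ and $z$ on $f_t(\ell)$.

\begin{lemma}\label{lem:memory}
With probability at least $1-K^{-2}$, for every $t\in[2T]$ the gates of $V_t$ with value $1$ are exactly those on $\ell_t$.
\end{lemma}

\noindent{\bf The Conflict Graph.} Color the pairs of columns of $X$ with $r$ colors, so that every color occurs between any two disjoint sets of $r^2$ columns. Such a coloring exists, because a random one fails with probability at most $s^{2r^2}re^{-r^3}<1$. Let $x=(x_1,\dots,x_r)$, where each $x_c$ assigns a bit to every line. In the graph $G(x)$, users in the same column are adjacent. Two users in different columns are adjacent if and only if $x_c(\ell)=0$, where $\ell$ is their common line and $c$ is the color of their pair of columns.

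\begin{lemma}\label{lem:graph}
If $x$ is uniformly random, then with probability at least $1-2K^{-2}$ any two disjoint $n$-element subsets of $X$ are joined by an edge of $G(x)$.
\end{lemma}

\noindent{\bf The Ensemble.} Draw $x$ uniformly and independently of the maps $f_t$. Obtain $x^*$ from $x$ by setting $x_c(\ell_{2T})=1$ for all $c$. The Rayleigh ensemble $\mathcal E(K,T,s)$ is given by \eqref{eq:gains} for the above circuit, the graph $G(x^*)$, and $\Lambda=K^4$. Its large-scale gains lie in $[K^{-220},K^{180}]$.

\begin{lemma}\label{lem:hidden}
Let $p$ be the output on $\mathcal E(K,T,s)$ of an aggregation network with at most $2T-1$ layers and $B\ge K$ bits. Let $\mathcal L$ assign a set of at most $K$ lines to each allocation. Then
\[
\PP[\ell_{2T}\in\mathcal L(p)]=O(r^2B/M).
\]
\end{lemma}

\section{Main Results}
\subsection{Sum-Rate Performance Below $2T$ Layers}
The four lemmas combine as follows.

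\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $K_0$ such that the following holds whenever $K\ge K_0$, \eqref{eq:range} is satisfied, and the channel is drawn from $\mathcal E(K,T,s)$.
\begin{enumerate}
\item[(a)] With probability at least $1-4K^{-2}$, WMMSE satisfies $R(p^t)\ge s/40$ for all $t\ge T$ and all $p^0\in[K^{-4},1]^K$.
\item[(b)] The output $p$ of any aggregation network with at most $2T-1$ layers and $B\ge K$ bits satisfies
\[
\PP\big[R(p)>C\ln^6K\big]\le\frac{CBs^2\ln^2K}{K^2},\qquad
\EE R(p)\le C\ln^6K+\frac{CBs^3\ln^3K}{K^2}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ratio}
There is an absolute constant $C_1$ such that the following holds for all large $K$. If $K\le B\le K^2/(C_1T^2\ln^4K)$, there is a Rayleigh ensemble on which every aggregation network with at most $2T-1$ layers and $B$ bits satisfies
\[
\PP\left[\frac{R(p)}{R(p^T)}\le C_1\frac{\sqrt B}{K}\ln^7K\right]\ge0.99 .
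\]
If $K\le B\le K^2/(16T)^3$, there is a Rayleigh ensemble on which every such network satisfies
\[
\frac{\EE R(p)}{\EE R(p^T)}\le C_1\left(\frac{B}{K^2}\right)^{1/3}\ln^5K .
\]
\end{corollary}

\begin{remark}
The network is chosen after the ensemble, so the bounds hold for every training method and any amount of data. If depth, width and precision are polylogarithmic, a GNN with $2T-1$ layers obtains a fraction $\tilde O(K^{-1/2})$. Taking $T=1$, a fully connected network with $N\ge K$ first-layer neurons and polylogarithmic precision obtains a fraction $\tilde O(\sqrt N/K)$ of the sum-rate of {\it one} WMMSE iteration, however deep it is.
\end{remark}

\subsection{Matching Upper Bounds}
Part (a) of the next theorem is a finite-precision version of \cite[Proposition 2]{shen23}. Part (b) adapts vertex sampling \cite{hssw} to power control.

\begin{theorem}\label{thm:upper}
Let $H\ge16$, and consider channels whose gains lie in $[H^{-1},H]$.
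\begin{enumerate}
\item[(a)] For $\epsilon\in(0,1)$, some aggregation network with $2T$ layers and $O(KT(T+\ln(KH/\epsilon)))$ bits satisfies $R(p)\ge(1-\epsilon)R(p^T)$ on every such channel.
\item[(b)] For $\nu\in[K]$, some randomized aggregation network with one layer and $O(\nu^2\ln\ln H)$ bits satisfies $R(p)\ge\frac{\nu}{800K}\max_{p'}R(p')$ with probability at least $0.99$ on every such channel.
\end{enumerate}
\end{theorem}

\begin{remark}
The gains of $\mathcal E(K,T,s)$ lie in this range for $H=K^{224}$, except with probability $2K^{-2}$. Hence part (b) shows that the fraction $\sqrt B/K$ in Corollary~\ref{cor:ratio} is optimal up to logarithms. For $T\le K^{1/5}$ and fixed $\epsilon$, the budget of part (a) lies in the range of the corollary. At that budget, the last layer raises the worst-case fraction from $\tilde O(T/\sqrt K)$ to $1-\epsilon$.
\end{remark}

\subsection{Networks of Unrestricted Width}
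With about $K^2$ aggregates a network can read the whole channel, so only computation can limit it. The next result covers every network of ReLUs and binary units with polynomial size, polynomial bit precision and polylogarithmic depth.

\begin{theorem}\label{thm:pcp}
There is an absolute constant $c_0>0$ with the following property. Suppose that Boolean circuits of size $K^{O(1)}$ and depth $(\ln K)^{O(1)}$ output an allocation with $R(p)\ge K^{-c_0}R(p^K)$ on every channel whose gains are powers of two in $[K^{-110},K^{110}]$. Then $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$.
\end{theorem}

\section{Perspectives and Future Work}
A learned optimizer of moderate width cannot save depth over WMMSE on all channel distributions. The savings seen at scale must therefore come from properties of the distributions used. Our ensemble is adversarial, its dynamic range is large, and our bounds are asymptotic, so they do not conflict with the experiments in \cite{sun,shen21,shen23}. Three questions remain open.
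\begin{enumerate}
\item For the ratio of {\it expected} sum-rates, our bounds place the exponent of $B/K^2$ between $1/3$ and $1/2$. What is its value?
\item How large can the loss be when the dynamic range is a constant?
\item Which conditions on an ensemble allow a depth independent of $T$?
\end{enumerate}

\appendices
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
(b) Sensors and jammers have $\gamma_k\le g_{kk}\le\Lambda^{-1}$. A data user $v\notin\Top(p)$ has a neighbor with power at least $p_v$, so $\gamma_v\le\Lambda p_v/(1+\Lambda^2p_v)\le\Lambda^{-1}$. All these users together contribute at most $K/\Lambda\le1$. Each user in $\Top(p)$ contributes at most $\ln(1+\Lambda)$.

(a) Define a Boolean process. At time $0$, all gates in even layers are {\it on}. A sensor is {\it clear} at time $t$ if none of its predecessors is on at time $t$. A gate in an even layer is on at time $t+1$ if none of its predecessors is clear at time $t$, and is {\it off} otherwise. Three facts follow by induction. The set of gates that are on can only shrink. From time $i$ onward, a gate in layer $2i$ is on exactly when its value is $1$. The clock gate $\theta_{2i}$ is on exactly at the times $t<i$.

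We claim that for $0\le t\le T$,
\begin{equation}\label{eq:claim}
p_k^t\le\Lambda^{-50}\ \text{ if $k$ is off at time $t$},\qquad p^t_k\ge\Lambda^{-1}\ \text{ for all other users},
\end{equation}
and that the latter powers equal $1$ when $t\ge1$. This holds for $t=0$. Assume it at some time $t<T$, and evaluate all quantities at $p^t$.

Every gain is at most $\Lambda^{46}$, so $I_k\le\Lambda^{47}$. Since $b_k\le1$, the background links contribute at most $\Lambda^{-53}$ to any $I_k$ or $D_k$. The users that are off contribute at most $\Lambda\cdot\Lambda^{46}\cdot\Lambda^{-50}=\Lambda^{-3}$ to any $I_k$.

Call a user {\it jammed} if it is a data user or a sensor that is not clear. Since $\theta_{2T}$ is on, every jammed user has
\[
I_k\ge\Lambda^{43},\qquad \gamma_k\le a_k\le\Lambda^{-42},\qquad b_k\le\Lambda^{-85}.
\]
In particular, $\gamma_k\le\Lambda^{-1}$ for all users. A clear sensor $z$ has $I_z\le1+\Lambda^{-3}+\Lambda^{-1}+\Lambda^{-53}\le2$ and $\Lambda^{-4}\le g_{zz}p_z\le1$, so $b_z\ge\Lambda^{-4}/6\ge\Lambda^{-5}$.

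Suppose that $k$ is off at time $t+1$. It has a clear predecessor, so $D_k\ge\Lambda^{-4}\Lambda^{-5}$. Also $a_k\le\Lambda^{-34}$. By \eqref{eq:wmmse}, $p_k^{t+1}\le(a_k/D_k)^2\le\Lambda^{-50}$.

Suppose that $k$ is on at time $t+1$, and hence at time $t$. Then neither its predecessors nor its successors are clear at time $t$. Thus every other receiver that it reaches over a non-background link is jammed. The transmitter of a sensor and the receiver of a jammer have only background cross links. We obtain
\[
\begin{array}{lll}
\text{sensor:}&D_k\le\Lambda^{-53},&a_k\ge\Lambda^{-50};\\
\text{jammer that stays on:}&D_k\le\Lambda^{47}\Lambda^{-85}+\Lambda^{-53},&a_k\ge\Lambda^{-36}/2;\\
\text{data user that stays on:}&D_k\le\Lambda^{5}\Lambda^{-85}+\Lambda^{-53},&a_k\ge\Lambda^{-48}.
\end{array}
\]
In each case $D_k/a_k\le\Lambda^{-1}$. The multiplier in \eqref{eq:wmmse} is then at least $\Lambda^2/4\ge\Lambda$, so $p_k^{t+1}=1$. This proves \eqref{eq:claim}.

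At time $T$, each $v\in S$ has power $1$, while $\theta_{2T}$ and all neighbors of $v$ in $G$ are off. Therefore $I_v\le1+\Lambda^{-3}+\Lambda^{-53}\le2$ and $\gamma_v\ge\xi_{vv}/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:memory}]
The statement holds for $t=1$ by construction. Suppose that it holds for $t-1$. A gate on $\ell_t$ receives no wire from a gate on $\ell_{t-1}$, so its value is $1$. A gate $z\in V_t$ that is not on $\ell_t$ has value $1$ only if each of the $r$ gates of $V_{t-1}$ on $\ell_{t-1}$ lies on a line $\ell\ne\ell_{t-1}$ with $z$ on $f_t(\ell)$.

Given $f_1,\dots,f_{t-1}$, these $r$ events involve disjoint sets of $m-1$ entries of $f_t$. They are therefore independent, and each has probability $1-(1-1/m)^{m-1}\le1-1/e$. A union bound over all gates gives a failure probability of at most $K(1-1/e)^r\le K^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:graph}]
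Except with probability $M2^{-r}\le K^{-2}$, every line $\ell$ has a color $c$ with $x_c(\ell)=0$. In that case, by the choice of the coloring, disjoint sets $U$ and $W$ are joined whenever some line contains $r^2$ points of each. They are also joined if they meet a common column.

Fix any other pair $U,W$ of disjoint $n$-element sets. Let $\ell$ range over the $N$ lines that meet both, and let $u_\ell$ and $w_\ell$ be the sizes of the two intersections. Two points lie on at most one line, so $\sum_\ell(u_\ell+w_\ell-1)^2\le4n^2$. Since $\min\{u_\ell,w_\ell\}<r^2$, the Cauchy--Schwarz inequality gives
\[
n^2=\sum_\ell u_\ell w_\ell\le r^2\sum_\ell(u_\ell+w_\ell-1)\le2r^2n\sqrt N .
\]
Hence $N\ge n^2/(4r^4)=nr$. Each of these lines independently supplies an edge between $U$ and $W$ with probability at least $1/2$. The probability that some such pair is not joined is at most $K^{2n}2^{-nr}\le K^{-2}$.
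\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hidden}]
Condition on the fading and on the seed of the network, and add trivial layers until there are exactly $2T-1$. Introduce $r+2$ players. Two {\it table players} hold the maps $f_t$ with $t$ odd and with $t$ even, respectively. {\it Color player} $c$ holds the $c$th bit string defining the conflict graph, which we call $x_c$ in this proof. Each input is a string over an alphabet $\Sigma$, with $|\Sigma|=M$ or $|\Sigma|=2$.

Let $\QQ$ be the uniform distribution on all inputs, and let $\PP$ be their distribution in the ensemble. Then
\begin{equation}\label{eq:density}
\frac{d\PP}{d\QQ}=\prod_{c=1}^r2\cdot\mathbf 1[x_c(\ell_{2T})=1].
\end{equation}

{\it Step 1: A protocol.} The direct gains are now constants. For each pair $\{k,j\}$, the gains $g_{kj}$ and $g_{jk}$ depend on the input of at most one player. Assign the pair to that player, or to any player if there is none. In round $t\in[2T-1]$ the players take turns, and each announces the $\oplus$-aggregate of the layer-$t$ messages of its pairs. The holder of $f_t$ also announces $\ell_t$. These announcements determine $Y_t$, so the full transcript determines $p$.

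Each player has a {\it current set} $Z$, consisting of the inputs consistent with what it has said. It also has a set of {\it fixed} coordinates, on which $Z$ is constant. The other coordinates are {\it free}, and initially all are free.

After its announcement, the player ends its turn with the following step, taken from \cite{gpw}. Put $Z_1=Z$. While $Z_i\neq\emptyset$, choose an inclusion-maximal set $J_i$ of free coordinates on which some value is taken by at least a fraction $(e^{1/r}/|\Sigma|)^{|J_i|}$ of $Z_i$. The empty set has this property, and all choices follow a fixed rule. Let $W_i$ consist of the strings of $Z_i$ that take this value, and put $Z_{i+1}=Z_i\setminus W_i$. The player names the part $W_i$ containing its input, and the coordinates in $J_i$ become fixed. By maximality, at the end of every turn,
\begin{equation}\label{eq:spread}
\text{each free coordinate takes each value on at most a fraction }e^{1/r}/|\Sigma|\text{ of the current set.}
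\end{equation}
Everything that a player says in round $t$ depends only on its own input and on earlier rounds. Consequently, under $\QQ$ and given any prefix of the transcript, the inputs are independent and uniform on their current sets.

{\it Step 2: Few coordinates become fixed.} For one player let
\[
\Phi=(\text{number of free coordinates})\ln|\Sigma|-\ln|Z| .
\]
This quantity starts at zero and is never negative. An announcement with at most $A$ possible values raises it by at most $\ln A$ in $\QQ$-expectation. Naming $W_i$ changes it by at most $\ln(|Z|/|Z_i|)-|J_i|/r$, and
\[
\sum_i\frac{|W_i|}{|Z|}\ln\frac{|Z|}{|Z_i|}\le\int_0^1\ln\frac1\tau\,d\tau=1.
\]
Let $F$ be the final number of fixed coordinates of all players. Summing over all turns gives
\begin{equation}\label{eq:fixed}
\EE_\QQ F\le r\big[(r+2)(B+2T)+2T\ln M\big]=O(r^2B),
\end{equation}
where we used $T\ln M\le s\le B$.

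{\it Step 3: The last pointer is unpredictable under $\QQ$.} For $0\le t\le2T-1$, let $E_t$ be the event that the coordinate holding $f_{t+1}(\ell_t)$ is free after round $t$. It is determined by the first $t$ rounds, and $E_0$ always holds.

Let $t\in[2T-1]$, and condition on a transcript of the first $t-1$ rounds for which $E_{t-1}$ holds. By \eqref{eq:spread}, $\ell_t$ takes each value with probability at most $e/M$. The set $F_t$ of coordinates of $f_{t+1}$ that are fixed after round $t$ is a function of the other table player's input. It is therefore conditionally independent of $\ell_t$. Hence $\QQ[E_{t-1}\setminus E_t]\le(e/M)\EE_\QQ|F_t|$. The sets $F_t$ belong to different tables, so summing over $t$ shows that $E_{2T-1}$ fails with probability at most $(e/M)\EE_\QQ F$.

Let $\mathcal A$ be the event that $\ell_{2T}$ belongs to $\mathcal L(p)$, or is a fixed coordinate of some color player at the end. The full transcript determines these at most $K+F$ lines. Given a full transcript for which $E_{2T-1}$ holds, $\ell_{2T}$ takes each value with probability at most $e/M$. Thus
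\begin{equation}\label{eq:null}
\QQ[\mathcal A]\le\frac eM\big(2\,\EE_\QQ F+K\big)=O(r^2B/M).
\end{equation}

{\it Step 4: Planting changes little.} Let $\mathcal F_i$ be generated by all the maps $f_t$ and the first $i$ turns. Let $\tau$ be the first turn after which $\ell_{2T}$ is a fixed coordinate of some color player, or the last turn if there is none. Then $\tau$ is a stopping time and $\mathcal A\in\mathcal F_\tau$.

Under $\QQ$ and given $\mathcal F_\tau$, the strings $x_c$ are independent and uniform on their current sets. Only one player acts in each turn, so $\ell_{2T}$ is still free for all color players except at most one. By \eqref{eq:density} and \eqref{eq:spread},
\[
\EE_\QQ\left[\frac{d\PP}{d\QQ}\,\middle|\,\mathcal F_\tau\right]\le2\,(e^{1/r})^{r}=2e .
\]
Hence $\PP[\mathcal A]\le2e\,\QQ[\mathcal A]$, and \eqref{eq:null} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
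All $\xi_{kj}$ lie in $[K^{-4},K^4]$, except with probability $K^2(K^{-4}+e^{-K^4})\le2K^{-2}$. When they do, Lemma~\ref{lem:sim} applies.

(a) By Lemma~\ref{lem:memory}, except with probability $K^{-2}$, the set $S$ consists of the $s$ data users on $\ell_{2T}$. They are independent in $G(x^*)$. The probability that at least half of them have $\xi_{vv}<1/8$ is at most $2^s8^{-s/2}\le K^{-2}$. Outside these events, $R(p^T)\ge(s/2)\ln(17/16)\ge s/40$. Monotonicity gives the same bound for $t>T$.

(b) Let $\mathcal G$ be the event that the fading lies in the above range and that the unplanted graph $G(x)$ has the property in Lemma~\ref{lem:graph}. Its complement has probability at most $4K^{-2}$. Let $U$ consist of the $n+1$ data users of largest power, with ties broken by index. Let $\mathcal L(p)$ be the set of lines containing two users of $U$. Then $|\mathcal L(p)|\le n^2\le K$ for large $K$.

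We claim that $|\Top(p)|\le2n$ if $\mathcal G$ holds and $\ell_{2T}\notin\mathcal L(p)$. Otherwise, choose $W\subseteq\Top(p)\setminus U$ of size $n$. Every user of $U$ has at least as much power as every user of $W$, so $G(x^*)$ has no edge between $U$ and $W$. At least $n$ users of $U$ are not on $\ell_{2T}$, and these have the same neighbors in $G(x)$ as in $G(x^*)$. This contradicts $\mathcal G$.

In that case, Lemma~\ref{lem:sim}(b) gives $R(p)=O(\ln^6K)$. The probability bound now follows from Lemma~\ref{lem:hidden} and $M\ge K^2/(36s^2)$.

On $\mathcal G$ we always have $|\Top(p)|\le s+2n$, because the members of $\Top(p)$ not on $\ell_{2T}$ are independent in $G(x)$. Thus
\[
\EE[R(p)\mathbf 1_{\mathcal G}]\le O(\ln^6K)+O(s\ln K)\,\PP[\ell_{2T}\in\mathcal L(p)].
\]
Finally, $R(p)\le\sum_k\xi_{kk}$, and this sum has second moment at most $2K^2$. By the Cauchy--Schwarz inequality, the complement of $\mathcal G$ contributes $O(1)$ to $\EE R(p)$.
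\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ratio}]
For the first statement take $s=\lfloor K/(\sqrt{200CB}\ln K)\rfloor$, so that the probability in Theorem~\ref{thm:main}(b) is at most $1/200$. For the second take $s=\lceil(K^2/B)^{1/3}\ln K\rceil$, so that $\EE R(p)=O(\ln^6K)$. In both cases the assumed range of $B$ implies \eqref{eq:range} when $C_1$ and $K$ are large. Now compare with Theorem~\ref{thm:main}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) Put $A_k=g_{kk}b_k+D_k$, so that \eqref{eq:wmmse} reads $p_k^{t+1}=\min\{1,\,p_k^t(a_k/A_k)^2\}$. At $p^0$ every SINR is at least $1/(KH^2)$. By monotonicity, each exact iterate has a user $j$ with $\gamma_j\ge1/(KH^2)$. For this user $b_j=\gamma_j/((1+\gamma_j)I_j)\ge1/(2K^2H^3)$, and hence $A_k\ge1/(2K^2H^4)$ for all $k$.

The network computes the sums in $I_k$ in its odd layers and the sums $D_k$ in its even layers. It rounds each summand up to a multiple of $\eta/(2K^3H^4)$, where $\eta=\epsilon/(2\cdot9^T)$. Each summand is at most $H$ before rounding, so each sum takes $O(T+\ln(KH/\epsilon))$ bits.

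Measure the error of a quantity by the absolute logarithm of its ratio to the exact value. Suppose that all powers have error at most $\Delta$. Then $I_k$, $a_k$ and $I_k+g_{kk}p_k$ have error at most $\Delta+\eta$. It follows that $b_k$ has error at most $3\Delta+2\eta$, and $A_k$ at most $3\Delta+3\eta$. The new powers have error at most $9\Delta+8\eta$.

After $T$ iterations the error is at most $(9^T-1)\eta\le\epsilon/2$. Every SINR is then at least $e^{-\epsilon}$ times its value at $p^T$, and concavity of $\ln(1+\cdot)$ gives the claim.

(b) Choose a uniformly random set $U$ of $\nu$ users. Each cross link inside $U$ writes $\lceil\log_2g_{kj}\rceil$ into its own slot of $Y_1$. Among the allocations supported on $U$ or on a single user, output the best one for the rounded cross gains. Rounding reduces each sum-rate by a factor between $1$ and $2$.

Let $\rho_k$ be the rates at a global optimum, and put $\mu=(\nu/K)\sum_k\rho_k$. Switching off a user does not harm the others, so
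\[
2R(p)\ge\max\Big\{\sum_{k\in U}\rho_k,\ \max_k\rho_k\Big\}.
\]
If $\max_k\rho_k\ge\mu/400$, we are done. Otherwise, the sum over $U$ has mean $\mu$ and variance at most $\mu^2/400$, since the membership indicators are negatively correlated. By Chebyshev's inequality it is at least $\mu/2$ with probability at least $0.99$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pcp}]
We use PCPs of proximity \cite{bghsv,dr} in the following form. For every $\delta>0$ there is an integer $q$ with this property. Let $A$ be a set of binary strings of a given length, recognized by a circuit. Then there is a randomized verifier that nonadaptively reads at most $q$ bits of a pair $(y,\pi)$, where $|\pi|$ is polynomial in the circuit size. If $y\in A$, it always accepts a certain $\pi$ that is computable in polynomial time from $y$ and the circuit. If $y$ has relative distance more than $\delta$ from $A$, it accepts each $\pi$ with probability at most $1/2$. We apply the graph construction of \cite{fglss}, sparsified as in \cite{zuck}.

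Let $\chi$ be the indicator of a language in $\mathsf P$, and consider inputs $w$ of a large length $\lambda$ on which $\chi$ is not constant. Let $\Enc$ be a binary linear code of constant rate and of relative distance greater than an absolute constant $\delta$. For $\sigma\in\{0,1\}$, take the verifier for $\{\Enc(w):\chi(w)=\sigma\}$. After padding, $(y,\pi)$ has the same length $N=\lambda^{O(1)}$ for both verifiers.

A {\it test} consists of $h$ independent runs of a verifier, and is passed if all of them accept. For each $\sigma$, draw $2^{h+2}N$ tests. A string accepted with probability at most $1/2$ passes at most $4N$ tests on average. By the Chernoff bound, it passes $8N$ or more with probability at most $e^{-4N/3}<2^{-N}$. We may therefore fix tests for which this happens to no such string.

Define a graph $G_w$. A vertex consists of a label $\sigma$, a test for $\sigma$, and a passing assignment to the at most $qh$ positions that this test reads. Two vertices are adjacent if their labels differ, if their assignments disagree, or if either assignment disagrees with $y=\Enc(w)$. An independent set of size at least $8N$ has a common label, involves distinct tests, and extends to a string $(\Enc(w),\pi)$ that passes all of them. Its label must therefore be $\chi(w)$. On the other hand, the vertices with label $\chi(w)$ that agree with the honest string form an independent set $S$ of size $2^{h+2}N$.

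A layered NOR circuit of size $\lambda^{O(1)}$ computes the bits of $\chi(w)$, $\Enc(w)$ and the honest $\pi$, together with their negations. The input $w$ enters through the presence or absence of wires from $V_0$. Since both literals of each bit are carried along, we may take the depth to be odd. One further layer, with one gate per vertex of $G_w$, selects $S$: each of its gates is the NOR of the literals that contradict the vertex.

Form the channel \eqref{eq:gains} with all $\xi_{kj}=1$, taking $\Lambda$ to be the least power of two that is at least $K$. Here $T\le K\le\lambda^{O(1)}2^{(q+1)h}$. Choose $h=\Theta(\ln\lambda)$ so large that $K\le2^{(q+2)h}$, and put $c_0=1/(2q+4)$. By Lemma~\ref{lem:sim} and monotonicity, the assumed circuit returns an allocation with
\[
1+|\Top(p)|\ln(1+2K)\ \ge\ R(p)\ \ge\ K^{-c_0}|S|\ln\tfrac32\ \ge\ 2^{h/2+2}N\ln\tfrac32 .
\]
Since $\ln(1+2K)=O(h)$, we get $|\Top(p)|\ge8N$ for large $\lambda$. The label of $\Top(p)$ is thus $\chi(w)$.

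The gains are computed from $w$ by parities and ORs, and $\Top(p)$ is computed by comparisons. Hence $\chi$ has circuits of polynomial size and polylogarithmic depth.
\end{proof}

\end{document}
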